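# NONPARAMETRIC MAXIMUM LIKELIHOOD FOR GIBBS DISTRIBUTIONS FROM PARTIALLY OBSERVED DATA

Claude

*Autonomous unpublished manuscript*

Comets and Gidas proved that maximum likelihood is strongly consistent for a Gibbs field on $Z^d$ seen through noise, when the interaction ranges over a compact finite-dimensional set. We remove both restrictions on this set. For finitely many spin values, the likelihood may be maximized over any set of summable interactions, of unrestricted range and order, whose norms are $o(\log n)$, where $n$ is the number of sites. The Hellinger divergence per site between the fitted and true models then tends to zero, with an exponential bound. The condition $o(\log n)$ is sharp. If the noise maps distinct laws to distinct laws, a slowly vanishing norm penalty allows maximization over the whole Banach space of normalized interactions, and the estimator converges in norm. No uniqueness, mixing or stationarity is assumed.

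## 1. Introduction

A Gibbs model is specified by its interaction, which in image analysis must often be learned from a single degraded picture. The usual theory supposes that the interaction is known up to finitely many coefficients. We ask how much of this knowledge the maximum likelihood (ML) method needs.

For partially observed fields, the basic result is due to Comets and Gidas [5]; a more restricted one was found by Younès [21]. Theorem 2.1 of [5] gives strong consistency and an exponential bound, at any phase transition, for an identifiable parameter in a compact subset of $\mathbb R^m$. Theorem 2.2 of [5] allows unbounded subsets of $\mathbb R^m$, under identifiability at infinity and a condition on the pressure which is checked there only in a one-parameter case.

Later work has taken three directions.

1. For $d=1$ and compact parameter spaces, consistency has been proved for general hidden Markov models [8] and for hidden Gibbs processes with Hölder potentials [16, 17].
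2. Künsch, Geman and Kehagias [12] estimate a stationary observed law nonparametrically by a sieve of hidden nearest-neighbor models. They do not estimate a hidden interaction.
3. For noiseless data, Csiszár and Talata [6] estimate an unknown finite neighborhood. Dagan, Daskalakis, Dikkala and Kandiros [7] bound the error of pseudo-likelihood for pair interactions by the metric entropy of the model. Lerasle and Takahashi [13] allow many-body interactions of infinite range, but use independent replicates.

We have found no earlier consistency theorem from one sample that covers a full ball in the Banach space $\mathscr B$ of summable interactions, even without noise. Such a ball is not compact, so the covering argument of [5] does not apply.

Here is an outline of our results for finitely many spin values. Let $\ell_\Lambda$ be the log-likelihood per site in a window $\Lambda$ of $n$ sites. Theorem 2.1 shows that ML over any subset of
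$$\{\Phi\in\mathscr B:\ \|\Phi\|\le R_\Lambda\},\qquad R_\Lambda=o(\log n),$$
is consistent in Hellinger divergence per site. It needs no regularity of the noise, and its version for compact spins implies Theorem 2.1 of [5]. Proposition 2.1 shows that the growth condition cannot be weakened. Theorem 2.2 shows that, for injective noise, the maximizer of
$$\ell_\Lambda(\Phi)-\lambda_\Lambda\|\Phi\|$$
over all normalized interactions converges to the true one in the norm of $\mathscr B$.

The proofs rest on two facts. The first is that the spins on a sparse set of sites determine the energies of *all* interactions in the ball up to $o(n)$ (Lemma 3.1). Estimating pattern counts from a random sample is familiar in property testing [11]. Related complexity bounds for polynomials of fixed degree are due to Briët and Gopi [2]. To pass from this fact to the likelihood we use the envelope of Shtarkov [18] and an affinity bound as in Barron and Cover [1]. Exponentially accurate tests play the role they have in [8].

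The second fact is that a long-range term can imitate a short-range one only at a strictly larger cost in norm (Lemma 4.3). This is a null space property in the sense of compressed sensing [4], and we use it as is customary for the lasso [19]. Its proof borrows centered, inversely weighted test functions from interaction screening [20] and a variance estimate of the type used by Chatterjee [3]. Removing noise from local moments goes back at least to Frigessi and Piccioni [9].

Section 2 states the results. Theorem 2.1 is proved in Section 3 and Theorem 2.2 in Section 4. The Appendix contains the example showing sharpness.

## 2. Notation and main results

### 2.1. Gibbs distributions

The spins $x_i$, $i\in Z^d$, lie in a compact metric space $S$ carrying a probability measure $\mu$. An interaction is a translation-invariant family of continuous functions $\Phi_V:S^V\to\mathbb R$, indexed by the nonempty finite sets $V\subset Z^d$. The space $\mathscr B$ consists of those with
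$$\|\Phi\|=\sum_{V\ni0}\|\Phi_V\|_\infty<\infty .$$

Limits are taken along a fixed sequence of finite windows $\Lambda$, and $n=|\Lambda|$. We assume that the $k$th window has at least $k$ sites, and that $|(\Lambda+i)\setminus\Lambda|/n\to0$ for each $i$ (van Hove's condition). Put
$$U^\Phi_\Lambda=\sum_{V\subset\Lambda}\Phi_V,\qquad Z_\Lambda(\Phi)=\int e^{U_\Lambda^\Phi}d\mu^\Lambda,\qquad f_\Lambda^\Phi=\frac{e^{U^\Phi_\Lambda}}{Z_\Lambda(\Phi)},\qquad \pi_\Lambda^\Phi=f_\Lambda^\Phi\mu^\Lambda .$$
Counting each $V$ once for each of its sites gives
$$\sum_{V\subset\Lambda}\|\Phi_V\|_\infty\le n\|\Phi\|,\qquad \sum_{V\subset\Lambda,\ |V|>K}\|\Phi_V\|_\infty\le \frac{n\|\Phi\|}{K}.\tag{2.1}$$

Let $G(\Phi)$ be the set of infinite-volume Gibbs distributions, defined by the DLR equations [10], and let $G_s(\Phi)$ be its translation-invariant part. The true interaction is denoted by $\Phi^*$. Van Hove's condition gives
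$$b_\Lambda:=\sum_{V\cap\Lambda\ne\varnothing,\ V\not\subset\Lambda}\|\Phi^*_V\|_\infty=o(n).$$
By the DLR equations, the $\Lambda$-marginal of any element of $G(\Phi^*)$ has density at most $e^{2b_\Lambda}f_\Lambda^{\Phi^*}$.

An interaction is *normalized* if $\int\Phi_V(x)\,\mu(dx_i)=0$ whenever $i\in V$. These interactions form a closed subspace $\mathscr B_\mu$. For $S=\{-1,1\}$ and uniform $\mu$, it consists of all $\Phi_V=J_V\prod_{i\in V}x_i$ with translation-invariant $J$ and $\sum_{V\ni0}|J_V|<\infty$. In general, any $\Phi\in\mathscr B$ of bounded order has an equivalent in $\mathscr B_\mu$, obtained by expanding each $\Phi_V$ into centered components.

### 2.2. The observed process

Fix a finite set $W\ni0$ and a known probability kernel $\kappa$ from $S^W$ to a Polish space. Given $x$, the observations $y_i$ are independent with laws $\kappa(\cdot\mid x(i+W))$. No density or continuity is required of $\kappa$. The data are $y(\Lambda')$, where $\Lambda'+W\subset\Lambda$ and $|\Lambda'|/n\to1$. If the observation windows $\Lambda'$ are given first, take $\Lambda=\Lambda'+W$.

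Let $\mathscr K(\Phi)$ be the set of laws of $y$ arising from $G(\Phi)$. Throughout, the true law $P_*$ is an arbitrary element of $\mathscr K(\Phi^*)$. Following [5], we call $\Phi^*$ *identifiable in* $\Theta$ if $\mathscr K(\Phi)\cap\mathscr K(\Phi^*)=\varnothing$ for all $\Phi\in\Theta\setminus\{\Phi^*\}$.

The noise is *injective* if distinct probability laws of $x$ give distinct laws of $y$. For finite $S$ this holds when $W=\{0\}$ and the measures $\kappa(\cdot\mid s)$ are linearly independent. Examples are additive Gaussian noise and sign flips with probability different from $1/2$. It also holds for a one-to-one blur followed by Gaussian noise.

### 2.3. Log-likelihood functions

When $x(\Lambda)$ has law $\mu^\Lambda$, let $\nu_\Lambda$ be the law of the data and $\mu^\Lambda(dx\mid y)$ the conditional law of $x(\Lambda)$. When $x(\Lambda)$ has law $\pi_\Lambda^\Phi$, the law $Q_\Lambda^\Phi$ of the data has $\nu_\Lambda$-density
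$$L_\Lambda(\Phi)=\int f_\Lambda^\Phi(x)\,\mu^\Lambda(dx\mid y).$$
Set $\ell_\Lambda=n^{-1}\log L_\Lambda$. For every event $E$ determined by the data,
$$P_*(E)\le e^{2b_\Lambda}\int_E L_\Lambda(\Phi^*)\,d\nu_\Lambda.\tag{2.2}$$

The *Hellinger divergence per site* is
$$H_\Lambda(\Phi,\Phi')=-\frac1n\log\int\sqrt{L_\Lambda(\Phi)L_\Lambda(\Phi')}\,d\nu_\Lambda .$$
We write $H^x_\Lambda$ for the same quantity with $f_\Lambda,\mu^\Lambda$ in place of $L_\Lambda,\nu_\Lambda$. By (2.1), both are $1$-Lipschitz in each argument. By the Cauchy–Schwarz inequality, for every $E$,
$$e^{-nH_\Lambda(\Phi,\Phi')}\le Q_\Lambda^{\Phi'}(E)^{1/2}+Q_\Lambda^{\Phi}(E^c)^{1/2}.\tag{2.3}$$

An *approximate ML estimator* over $\Theta_\Lambda\subset\mathscr B$ is a measurable $\hat\Phi_\Lambda\in\Theta_\Lambda$ such that $\ell_\Lambda(\hat\Phi_\Lambda)\ge\ell_\Lambda(\Phi^*)-\delta_\Lambda$ for some nonrandom $\delta_\Lambda\to0$. If $\Phi^*\in\Theta_\Lambda$, any measurable maximizer qualifies.

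### 2.4. Main results

Let $\omega_\Phi(r)=\sum_{V\ni0}\sup|\Phi_V(x)-\Phi_V(x')|$, where the supremum is over pairs with $\operatorname{dist}(x_i,x_i')\le r$ for all $i$. We shall assume
$$\lim_{r\to0}\ \sup_\Lambda\ \sup_{\Phi\in\Theta_\Lambda}\omega_\Phi(r)=0.\tag{2.4}$$
This holds automatically when $S$ is finite.

**THEOREM 2.1.** *Let $\Theta_\Lambda\subset\{\Phi\in\mathscr B:\|\Phi\|\le R_\Lambda\}$ satisfy (2.4), with $R_\Lambda=o(\log n)$. There are numbers $\alpha_\Lambda\to0$, independent of $\kappa$ and of $P_*\in\mathscr K(\Phi^*)$, such that for all $\varepsilon>0$ and $\delta\ge0$,*
$$P_*\big\{\exists\,\Phi\in\Theta_\Lambda:\ H_\Lambda(\Phi,\Phi^*)\ge\varepsilon,\ \ell_\Lambda(\Phi)\ge\ell_\Lambda(\Phi^*)-\delta\big\}\le e^{-n(\varepsilon-\delta/2-\alpha_\Lambda)}.\tag{2.5}$$
*In particular, every approximate ML estimator over $\Theta_\Lambda$ satisfies $H_\Lambda(\hat\Phi_\Lambda,\Phi^*)\to0$, $P_*$-a.s.*

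We say that random variables $X_\Lambda\ge0$ *vanish exponentially* if, for each $\varepsilon>0$, there is $c>0$ with $P_*\{X_\Lambda>\varepsilon\}\le e^{-cn}$ for large $\Lambda$. This implies $X_\Lambda\to0$ a.s.

**COROLLARY 2.1.** *Let $\Theta\subset\mathscr B$ be compact and let $\Phi^*\in\Theta$ be identifiable in $\Theta$. For every approximate ML estimator over $\Theta$, the error $\|\hat\Phi_\Lambda-\Phi^*\|$ vanishes exponentially.*

**PROPOSITION 2.1.** *Let $S=\{-1,1\}$, let $\mu$ be uniform, $\Phi^*=0$ and $y=x$, and let $\Lambda'=\Lambda$ be cubes. Suppose that $\limsup R_\Lambda/\log n>0$. Then there are a set $\Theta\subset\mathscr B$ containing $0$ and a number $\varepsilon>0$ with the following property. For infinitely many $\Lambda$ and every sample, each maximizer of $\ell_\Lambda$ over $\Theta\cap\{\|\Phi\|\le R_\Lambda\}$ has $H_\Lambda(\hat\Phi_\Lambda,0)\ge\varepsilon$. In particular, (2.5) fails for the balls of radius $R_\Lambda$.*

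REMARKS.

1. Corollary 2.1 contains Theorem 2.1 of [5]. Under the hypotheses there, changing the boundary condition or passing from $\Lambda'$ to $\Lambda$ alters all exponents by $o(n)$, uniformly (see Lemmas 3.1 and 3.3 of [5]). The estimators of [5] are therefore approximate ML estimators. The corollary also covers a linear blur followed by Gaussian noise, which condition (2.13) of [5] excludes.
2. The norm cannot replace $H_\Lambda$ in (2.5), because $\Phi_V$ does not enter the likelihood when no translate of $V$ fits in $\Lambda$. Moreover, by (2.3), two sequences of models with $H_\Lambda\to0$ cannot be separated by any test with both errors exponentially small.

A penalty restores convergence in norm. Put $\eta_n=\log\log n/\log n$.

**THEOREM 2.2.** *Let $S$ be finite with $\mu(s)>0$ for all $s$, let the noise be injective, and let $\Phi^*\in\mathscr B_\mu$. Let $\hat\Phi_\Lambda$ be a measurable maximizer of $\ell_\Lambda(\Phi)-\lambda_\Lambda\|\Phi\|$ over all of $\mathscr B_\mu$, where $\lambda_\Lambda>0$ and*
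$$\eta_n+b_\Lambda/n=o(\lambda_\Lambda).\tag{2.6}$$
*For each $\varepsilon>0$ there are $\lambda_0,c>0$, independent of the sequence $(\lambda_\Lambda)$, such that if $\lambda_\Lambda\le\lambda_0$ eventually, then*
$$P_*\{\|\hat\Phi_\Lambda-\Phi^*\|>\varepsilon\}\le2e^{-c\lambda_\Lambda n}\quad\text{for large }\Lambda.$$
*If $\lambda_\Lambda\to0$, then $\|\hat\Phi_\Lambda-\Phi^*\|\to0$, $P_*$-a.s.*

The same method gives two results on parameters without a penalty.

**COROLLARY 2.2.** *Let $S$ be finite and the noise injective. Let $\hat\Phi_\Lambda$ be an approximate ML estimator over a set $\Theta\ni\Phi^*$.*

*(i) Suppose that $\Theta$ is any subset of a finite-dimensional space of finite-range interactions, and that $\Phi^*$ is identifiable in that space. Then $\|\hat\Phi_\Lambda-\Phi^*\|$ vanishes exponentially.*

*(ii) Suppose that $\mu(s)>0$ for all $s$, and that $\Theta$ is a bounded subset of $\mathscr B_\mu$ whose elements have $\Phi_V=0$ for $|V|>k$. Then $\|(\hat\Phi_\Lambda-\Phi^*)_A\|_\infty$ vanishes exponentially whenever $|A|=k$.*

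REMARKS.

1. The maximizer in Theorem 2.2 exists, since $\ell_\Lambda$ is continuous, is bounded above and involves finitely many coordinates of $\Phi$.
2. A constant penalty satisfies (2.6) for every $\Phi^*$. How fast the penalty may vanish depends on the tail of $\Phi^*$. For cubes, $\lambda_\Lambda=(\log n)^{-1/2}$ works as soon as
$$\sum_{V\ni0}\sqrt{\log(1+\operatorname{diam}V)}\,\|\Phi^*_V\|_\infty<\infty .$$
Indeed, for side length $N$, the sets of diameter at most $\sqrt N$ contribute $O(N^{-1/2})$ to $b_\Lambda/n$, and the others contribute $o((\log N)^{-1/2})$.
3. Corollary 2.2(i) dispenses with conditions (2.19) and (2.21) of [5] for any number of parameters. It does not cover every case of Theorem 2.2 of [5], since it requires finite $S$, finite range, free boundary conditions and injective noise.
4. With $k=2$, part (ii) shows that ML over an $\ell^1$ ball recovers every coupling of a noisy long-range Ising or Potts model.

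## 3. A compression lemma for the energies and proof of Theorem 2.1

We use McDiarmid's inequality [15]. If a function $g$ of at most $n$ independent variables changes by at most $c$ when one variable is altered, then
$$P\{|g-\mathbb Eg|\ge t\}\le2\exp\{-2t^2/(nc^2)\}.\tag{3.1}$$

**LEMMA 3.1.** *There is an absolute constant $n_0$ with the following property. Suppose that $|S|=q<\infty$, $n\ge n_0$ and $0<p\le1/2$, and that the integer $K\ge1$ satisfies $(q/p)^K\le n^{1/4}$. Then $S^\Lambda$ has a partition into $M$ cells, with*
$$\log M\le2pn\log\frac{eq}{2p},$$
*such that for every $\Phi\in\mathscr B$ the oscillation of $U^\Phi_\Lambda$ on each cell is at most $4n\|\Phi\|/K$.*

PROOF. Choose one representative $A$ from each translation class of nonempty subsets of $\Lambda$ with at most $K$ sites. For $u\in S^A$ let
$$N_{A,u}(x)=\#\{i:\ A+i\subset\Lambda,\ x(A+i)=u\}.$$
The hypothesis gives $K\le\log n$ and $q^K\le n$. So there are at most $n^Kq^K\le\exp(2\log^2n)$ pairs $(A,u)$.

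Fix $x$. Form a random set $D\subset\Lambda$ by keeping each site independently with probability $p$, and put
$$\tilde N_{A,u}=p^{-|A|}\,\#\{i:\ A+i\subset D,\ x(A+i)=u\}.$$
This variable has mean $N_{A,u}(x)$. Adding or removing one site changes it by at most $Kp^{-K}$. By (3.1), the probability that
$$|\tilde N_{A,u}-N_{A,u}(x)|\le\frac{n}{Kq^K}\quad\text{for all }(A,u)\tag{3.2}$$
fails is at most
$$2\exp\{2\log^2n-2n(p/q)^{2K}K^{-4}\}\le2\exp\{2\log^2n-2\sqrt n/\log^4n\}.$$
This is less than $1/2$ for $n\ge n_0$. Also $P\{|D|>2pn\}\le1/2$. Hence we can select a set $D(x)$ with at most $2pn$ sites for which (3.2) holds.

Put two configurations in the same cell if they have the same selected set and agree on it. The number of cells is at most
$$\sum_{j\le2pn}\binom njq^j\le\Big(\frac{eq}{2p}\Big)^{2pn}.$$
Configurations in one cell have the same $\tilde N_{A,u}$, so their counts $N_{A,u}$ differ by at most $2n/(Kq^K)$. The terms of $U_\Lambda^\Phi$ with $|V|\le K$ add up to $\sum_{A,u}\Phi_A(u)N_{A,u}$, which therefore oscillates by at most $2n\|\Phi\|/K$ on a cell. By (2.1), the same bound holds for the sum of the remaining terms. □

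**PROPOSITION 3.1.** *Let $\Theta'\subset\mathscr B$. Suppose that $S^\Lambda$ has a measurable partition into $M$ cells, on each of which every $U_\Lambda^\Phi$, $\Phi\in\Theta'$, oscillates by at most $w$. If $H_\Lambda(\Phi,\Phi^*)\ge\varepsilon$ on $\Theta'$, then*
$$P_*\Big\{\sup_{\Theta'}\ell_\Lambda\ge\ell_\Lambda(\Phi^*)-\delta\Big\}\le2M\exp\{w+2b_\Lambda+n\delta/2-n\varepsilon\}.$$

PROOF. We may assume $\Theta'\neq\varnothing$ and discard the $\mu^\Lambda$-null cells. On each remaining cell $C_j$ we have
$$f_\Lambda^\Phi\le e^w/\mu^\Lambda(C_j),\tag{3.3}$$
because $f_\Lambda^\Phi$ integrates to one. Choose $x^j\in C_j$, and then $\Phi^j\in\Theta'$ with $f_\Lambda^{\Phi^j}(x^j)\ge\frac12\sup_{\Theta'}f_\Lambda^\Phi(x^j)$. For $x\in C_j$ and $\Phi\in\Theta'$,
$$f_\Lambda^\Phi(x)\le e^wf_\Lambda^\Phi(x^j)\le2e^wf_\Lambda^{\Phi^j}(x^j)\le2e^{2w}f_\Lambda^{\Phi^j}(x).$$
Integration against $\mu^\Lambda(dx\mid y)$ gives $\sup_{\Theta'}L_\Lambda\le2e^{2w}\sum_jL_\Lambda(\Phi^j)$, $\nu_\Lambda$-a.e. On the event in question, it follows that
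$$L_\Lambda(\Phi^*)\le\sqrt2\,e^{w+n\delta/2}\sum_j\sqrt{L_\Lambda(\Phi^j)L_\Lambda(\Phi^*)}.$$
Now integrate and use (2.2). □

PROOF OF THEOREM 2.1. Fix $\zeta>0$. By (2.4), there is $r>0$ with $\omega_\Phi(r)\le\zeta$ on every $\Theta_\Lambda$. Round each spin measurably to a finite $r$-net of $S$, with $q$ points. This changes $U_\Lambda^\Phi$ by at most $n\zeta$.

Fix $p\in(0,1/2]$. Apply Lemma 3.1 to the net, with $K=\lfloor\log n/(4\log(q/p))\rfloor$, and pull the partition back to $S^\Lambda$. The largest oscillation $w$ over the cells and over $\Phi\in\Theta_\Lambda$ satisfies
$$\frac{w+\log M}{n}\le2\zeta+\frac{4R_\Lambda}{K}+2p\log\frac{eq}{2p}.$$
The middle term tends to zero. The other two can be made arbitrarily small by choosing first $\zeta$ and then $p$. Hence there are partitions with $w+\log M=o(n)$.

Proposition 3.1, applied to $\{\Phi\in\Theta_\Lambda:H_\Lambda(\Phi,\Phi^*)\ge\varepsilon\}$, gives (2.5) with $\alpha_\Lambda=(w+\log(2M)+2b_\Lambda)/n$. The last assertion follows from the Borel–Cantelli lemma. □

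To deduce Corollary 2.1, we relate $H_\Lambda$ to identifiability. This is a standard large deviation argument, which we include because $\kappa$ is only measurable.

**LEMMA 3.2.** *If $\mathscr K(\Phi)\cap\mathscr K(\Phi^*)=\varnothing$, then $\liminf H_\Lambda(\Phi,\Phi^*)>0$.*

PROOF. Give laws the topology of convergence on bounded measurable local functions. Consider a family of laws of $x$ whose marginal densities are uniformly bounded on each finite set $B$. Such a family is relatively compact, also sequentially, by weak* compactness in each $L^\infty(\mu^B)$. The DLR equations pass to limits, because their kernels map bounded local functions to uniform limits of such functions. Thus $G_s(\Phi)$ and $G_s(\Phi^*)$ are compact and convex.

The map from the law of $x$ to the law of $y$ is affine and continuous, and the images of these two sets are disjoint. By the Hahn–Banach theorem, there is a bounded local function $\varphi(y)$ such that $\psi=\mathbb E[\varphi\mid x]$ has mean at most $-3$ on $G_s(\Phi^*)$ and at least $3$ on $G_s(\Phi)$.

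Let $\tau^i$ denote the shift, and let $I$ be the set of $i\in\Lambda$ for which $\varphi\circ\tau^i$ depends only on $y(\Lambda')$. Then $|I|/n\to1$. Put $\Psi=\sum_{i\in I}\psi\circ\tau^i$, and let $\rho_{\Lambda,t}$ be the probability measure proportional to $e^{t\Psi}\pi_\Lambda^{\Phi^*}$.

We claim that for some $t>0$ we have $\int\Psi\,d\rho_{\Lambda,t}\le-2n$ for all large $\Lambda$. Otherwise this inequality fails along a subsequence of windows with $t\to0$. Extend those measures by $\mu$ outside $\Lambda$, and average their shifts over $I$. The averages have uniformly bounded local densities, so they have a limit point, which is translation invariant by van Hove's condition.

Fix a finite $B$ and $\zeta>0$. For all but $o(n)$ sites $i$, the conditional density of $x(B+i)$ given the other spins is uniformly within $\zeta+O(t)$ of the one prescribed by $\Phi^*$. So the limit point belongs to $G_s(\Phi^*)$. It gives $\psi$ mean at least $-2$, a contradiction. This proves the claim.

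By convexity,
$$\log\int e^{t\Psi}d\pi_\Lambda^{\Phi^*}\le t\int\Psi\,d\rho_{\Lambda,t}\le-2tn,$$
so $\pi_\Lambda^{\Phi^*}\{\Psi\ge-n\}\le e^{-tn}$. Given $x$, the sum $T=\sum_{i\in I}\varphi\circ\tau^i$ has mean $\Psi$ and bounded differences. By (3.1), $Q_\Lambda^{\Phi^*}\{T>0\}$ is exponentially small. By symmetry, so is $Q_\Lambda^\Phi\{T\le0\}$. Now apply (2.3). □

PROOF OF COROLLARY 2.1. For each $\Phi$ we have $\omega_\Phi(r)\to0$ by dominated convergence. Also $|\omega_\Phi-\omega_{\Phi'}|\le2\|\Phi-\Phi'\|$. So a compact set satisfies (2.4).

The set $\{\Phi\in\Theta:\|\Phi-\Phi^*\|\ge\varepsilon\}$ is compact. Lemma 3.2 and the Lipschitz property give $h>0$ such that $H_\Lambda(\cdot,\Phi^*)\ge h$ on this set for large $\Lambda$. Now apply (2.5). □

## 4. Proof of Theorem 2.2

In this section $S$ is finite, $q=|S|$, and the noise is injective. We first remove the noise, uniformly over patterns of arbitrary diameter. Write $B_C=[-C,C]^d\cap Z^d$.

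**LEMMA 4.1.** *For all $K$ and $\varepsilon>0$ there is $C<\infty$ with the following property. If $|V|\le K$ and $g:S^V\to\mathbb R$, then some measurable function $\varphi$ of $y(V+B_C)$ satisfies*
$$\|\varphi\|_\infty\le C\|g\|_\infty,\qquad\sup_x|\mathbb E[\varphi\mid x]-g(x(V))|\le\varepsilon\|g\|_\infty .$$

PROOF. The functions $\mathbb E[\varphi\mid x]$, with $\varphi$ bounded and local, form a subspace of $C(S^{Z^d})$ containing the constants. A signed measure annihilating this subspace is a multiple of the difference of two probability laws that give the same law of $y$. By injectivity it is zero. Hence the subspace is dense.

It suffices to treat indicators $g=1_{\{u\}}$, since we may replace $\varepsilon$ by $\varepsilon q^{-K}$ and sum over $u$. Suppose that for each integer $l$ the constant $C=l$ fails for some $(V_l,u_l)$. Enumerate the sites of each $V_l$. Along a subsequence, $|V_l|$ and the list of values of $u_l$ are constant, and each difference between two enumerated sites is either constant or tends to infinity. Then $(V_l,u_l)$ consists of translates of at most $K$ fixed patterns whose mutual distances tend to infinity.

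Choose $\varepsilon'>0$ with $(1+\varepsilon')^K-1\le\varepsilon$. By density, the indicator of each fixed pattern is uniformly within $\varepsilon'$ of the conditional mean of a bounded local function of $y$. For large $l$, the corresponding translates of these functions involve disjoint sets of observations, so they are independent given $x$. Their product therefore has conditional mean within $\varepsilon$ of the indicator of $u_l$. Its supremum norm and its range around $V_l$ are bounded independently of $l$. This is a contradiction. □

**LEMMA 4.2.** *For all $R,h>0$ there is $h'>0$ such that the following holds for large $\Lambda$. If $\|\Phi\|,\|\Phi'\|\le R$ and $H_\Lambda^x(\Phi,\Phi')\ge h$, then*
$$H_\Lambda(\Phi'+t(\Phi-\Phi'),\Phi')\ge h'\quad\text{for all }t\ge1.$$

PROOF. Put $\Delta=\Phi-\Phi'$ and
$$\xi=\frac1n\log\frac{f_\Lambda^\Phi}{f_\Lambda^{\Phi'}}=z+\frac1nU_\Lambda^\Delta,$$
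where $z$ is a constant. Markov's inequality for $e^{\pm n\xi/2}$ gives
$$\pi_\Lambda^{\Phi'}\{\xi>-h\}\le e^{-nh/2},\qquad\pi_\Lambda^\Phi\{\xi<h\}\le e^{-nh/2}.\tag{4.1}$$
The second bound also holds under $\pi_\Lambda^{\Phi'+t\Delta}$ for $t\ge1$, because the density of this measure with respect to $\pi^\Phi_\Lambda$ is nondecreasing in $\xi$.

Apply Lemma 4.1 with $K\ge12R/h$ and $\varepsilon=h/(12R)$. Let $\varphi_V$ be the function obtained for $g=\Delta_V$, and set
$$T=z+\frac1n\sum_{|V|\le K,\ V+B_C\subset\Lambda'}\varphi_V .$$
We compare $\mathbb E[T\mid x]$ with $\xi$. By (2.1), the sets with $|V|>K$ and the biases of the $\varphi_V$ each contribute at most $h/6$. Every other omitted $V\subset\Lambda$ contains a site $j$ with $j+B_C\not\subset\Lambda'$. There are $o(n)$ such sites, and each accounts for at most $2R/n$. So for large $\Lambda$,
$$\sup_x|\mathbb E[T\mid x]-\xi(x)|\le h/2,$$
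uniformly in $\Phi$ and $\Phi'$.

Altering one observation changes $T$ by at most $4RC|B_C|/n$. By (3.1), $P\{|T-\xi|\ge h\mid x\}\le2e^{-cn}$, where $c>0$ depends only on $R$, $h$ and $\kappa$. Together with (4.1), this bounds both $Q_\Lambda^{\Phi'}\{T>0\}$ and $Q_\Lambda^{\Phi'+t\Delta}\{T\le0\}$ by $e^{-nh/2}+2e^{-cn}$. The lemma follows from (2.3). □

The next lemma is the null space property. The factor $1-e^{-2R}$ in it is less than one and does not depend on $B$.

**LEMMA 4.3.** *Suppose that $\mu(s)>0$ for all $s$. Let $B\ni0$ be finite and let $R,\varepsilon>0$. There is $h>0$ such that the following holds for large $\Lambda$. If $\Phi,\Phi'\in\mathscr B_\mu$ have norms at most $R$ and $H_\Lambda^x(\Phi,\Phi')\le h$, then $\Delta=\Phi-\Phi'$ satisfies*
$$\|\Delta_A\|_\infty\le(1-e^{-2R})\sum_{V\cap B=A,\ V\ne A}\|\Delta_V\|_\infty+\varepsilon\tag{4.2}$$
*for every nonempty $A\subset B$.*

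PROOF. Below, $C$ denotes constants depending only on $R$, $B$ and $\mu$. Let $J$ be a large integer, to be chosen last, and put $h=1/(2^J|B|)$.

*Step 1: truncation of the order.* Let
$$\sigma(K)=1+\sum_{V\ni0,\ |V|\le K}|V|\,(\|\Phi_V\|_\infty+\|\Phi'_V\|_\infty),\qquad K_j=2^j|B|.$$
For every $k$ we have $\sum_{j:K_j\ge k}k/K_j\le2$. Hence $\sum_{j=1}^J\sigma(K_j)/K_j\le1+4R$. So there is $K\in\{K_1,\dots,K_J\}$ with
$$\sigma(K)\le(1+4R)K/J.\tag{4.3}$$
Let $\bar\Phi,\bar\Phi',\bar\Delta$ be obtained by deleting all terms with $|V|>K$. By (2.1), this changes each density by a factor between $e^{-2nR/K}$ and $e^{2nR/K}$. Since $h\le1/K$,
$$H_\Lambda^x(\bar\Phi,\bar\Phi')\le(1+2R)/K.$$

Put $F=U_\Lambda^{\bar\Delta}$ and $v(s)=\log Z_\Lambda(\bar\Phi'+s\bar\Delta)$. Then
$$nH_\Lambda^x(\bar\Phi,\bar\Phi')=\tfrac12v(0)+\tfrac12v(1)-v(\tfrac12)\ge\tfrac18\min_{[0,1]}v''.$$
Take a minimizing $s$, and put $\Gamma=\bar\Phi'+s\bar\Delta$ and $\rho=\pi_\Lambda^\Gamma$. Since $v''(s)=\operatorname{Var}_\rho F$, we obtain
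$$\operatorname{Var}_\rho F\le Cn/K.\tag{4.4}$$
Note that $\|\Gamma\|\le R$ and $\sum_{V\ni0}|V|\,\|\Gamma_V\|_\infty\le\sigma(K)$.

*Step 2: test functions.* Let $I=\{i:B+i\subset\Lambda\}$, so that $n/2\le|I|\le n$ for large $\Lambda$. For $i\in I$, let $\gamma_i$ be the conditional density under $\rho$ of $x(B+i)$ given the other spins, relative to $\mu^{B+i}$. Then $|\log\gamma_i|\le2R|B|$. Fix $u\in S^A$ and define
$$\chi_i=\prod_{j\in A}\Big(\frac{1\{x_{i+j}=u_j\}}{\mu(u_j)}-1\Big),\qquad w_i=\frac{\chi_i}{\gamma_i}.$$
Then $|w_i|\le C$, and for every function $g$,
$$\mathbb E_\rho[w_ig]=\mathbb E_\rho\int\chi_i\,g\,d\mu^{B+i}.\tag{4.5}$$
In particular, $w_i$ is orthogonal to every function not depending on $x(B+i)$.

Take $g=\Delta_V$ in (4.5). Both $\chi_i$ and $\Delta_V$ are $\mu$-centered in each of their variables. The inner integral therefore vanishes unless $V\cap(B+i)=A+i$. In that case it equals $\Delta_V$ with $x(A+i)$ replaced by $u$.

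If moreover $V\ne A+i$, this function is still $\mu$-centered in some $x_j$ with $j\notin B+i$. The conditional law of $x_j$ under $\rho$, given all other spins, dominates $e^{-2R}\mu$. So the mean of the function is at most $(1-e^{-2R})\|\Delta_V\|_\infty$ in absolute value. Summing over the terms of $F$, and using $|A|\le K$, we get
$$|\mathbb E_\rho[w_iF]-\Delta_A(u)|\le(1-e^{-2R})\sum_{V\cap B=A,\ V\ne A}\|\Delta_V\|_\infty.\tag{4.6}$$

*Step 3: the variance of $\sum w_i$.* Suppose that $B+i$ and $B+i'$ are disjoint. Let $a(i,i')$ be the sum of $\|\Gamma_V\|_\infty$ over the sets $V$ meeting both. Replacing $x(B+i)$ by a fixed configuration leaves $\chi_{i'}$ unchanged and alters $\log\gamma_{i'}$ by at most $4a(i,i')$. It therefore alters $w_{i'}$ by at most $Ca(i,i')$. The altered function is orthogonal to $w_i$, so
$$|\mathbb E_\rho[w_iw_{i'}]|\le Ca(i,i').$$
For fixed $i$, we have $\sum_{i'}a(i,i')\le|B|^2\sigma(K)$, and at most $|B|^2$ blocks overlap $B+i$. By (4.3),
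$$\operatorname{Var}_\rho\Big(\sum_{i\in I}w_i\Big)\le Cn\sigma(K)\le CnK/J.\tag{4.7}$$

The $w_i$ have mean zero. So (4.4), (4.7) and the Cauchy–Schwarz inequality give
$$\Big|\frac1{|I|}\sum_{i\in I}\mathbb E_\rho[w_iF]\Big|\le\frac{C}{\sqrt J}.$$
Choose $J$ with $C/\sqrt J\le\varepsilon$. Averaging (4.6) over $I$ and maximizing over $u$ gives (4.2). □

PROOF OF THEOREM 2.2. Put $R=\|\Phi^*\|+1$, $a=e^{-2R}$ and $\zeta=\min(1,a\varepsilon/9)$. Choose a finite $B\ni0$ with
$$\sum_{V\ni0,\ V\not\subset B}\|\Phi^*_V\|_\infty\le\zeta.$$
Let $h$ be given by Lemma 4.3 with error $2^{-|B|}\zeta$, and let $h'$ be given by Lemma 4.2. Set $\lambda_0=\min(1,h'/R)$.

We first bound the norm of the estimator. Apply Lemma 3.1 with $p=1/\log n$ and $K=\lfloor\log n/(4\log(q\log n))\rfloor$. For large $n$ and a constant $C=C(q)$, we obtain cells $C_1,\dots,C_M$ with $\log M\le C\eta_nn$, on which every $U_\Lambda^\Phi$ oscillates by at most $C\eta_nn\|\Phi\|$. By (3.3),
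$$L_\Lambda(\Phi)\le e^{C\eta_nn\|\Phi\|}g(y),\qquad g(y)=\sum_j\frac{\mu^\Lambda(C_j\mid y)}{\mu^\Lambda(C_j)},\qquad\int g\,d\nu_\Lambda=M.$$
By (2.2), $P_*\{g>Me^{2b_\Lambda+s}L_\Lambda(\Phi^*)\}\le e^{-s}$. Take $s=\zeta\lambda_\Lambda n/2$. Outside this event, simultaneously for all $\Phi\in\mathscr B$,
$$\ell_\Lambda(\Phi)-\ell_\Lambda(\Phi^*)\le C\eta_n(1+\|\Phi\|)+2b_\Lambda/n+\zeta\lambda_\Lambda/2.\tag{4.8}$$
On the other hand, the definition of $\hat\Phi_\Lambda$ gives
$$\ell_\Lambda(\hat\Phi_\Lambda)-\ell_\Lambda(\Phi^*)\ge\lambda_\Lambda(\|\hat\Phi_\Lambda\|-\|\Phi^*\|).\tag{4.9}$$
Combining (4.8) and (4.9),
$$(\lambda_\Lambda-C\eta_n)(\|\hat\Phi_\Lambda\|-\|\Phi^*\|)\le C\eta_nR+2b_\Lambda/n+\zeta\lambda_\Lambda/2.$$
By (2.6), for large $\Lambda$ this implies
$$\|\hat\Phi_\Lambda\|\le\|\Phi^*\|+\zeta\le R.\tag{4.10}$$

Next, (4.9) gives $\ell_\Lambda(\hat\Phi_\Lambda)\ge\ell_\Lambda(\Phi^*)-h'$. Apply (2.5) to the ball of radius $R$, with both parameters equal to $h'$. For large $\Lambda$, outside an event of probability at most
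$$e^{-\zeta\lambda_\Lambda n/2}+e^{-h'n/3},\tag{4.11}$$
we have both (4.10) and $H_\Lambda(\hat\Phi_\Lambda,\Phi^*)<h'$. By Lemma 4.2, then $H_\Lambda^x(\hat\Phi_\Lambda,\Phi^*)<h$.

Put $\Delta=\hat\Phi_\Lambda-\Phi^*$ and write $\|\Delta\|=d_1+d_2$, where $d_1$ collects the sets with $0\in V\subset B$ and $d_2$ the others. Summing (4.2) over the sets $A$ with $0\in A\subset B$ gives
$$d_1\le(1-a)d_2+\zeta.$$
The triangle inequality and the choice of $B$ give $\|\hat\Phi_\Lambda\|\ge\|\Phi^*\|-2\zeta-d_1+d_2$. With (4.10), this yields
$$d_2\le d_1+3\zeta.$$
Hence $d_2\le4\zeta/a$ and $d_1\le5\zeta/a$, so $\|\Delta\|\le\varepsilon$.

The stated bound follows from (4.11), with $c=\min(\zeta/2,h'/3)$. Finally, (2.6) gives $\lambda_\Lambda n\ge n/\log n$ eventually, so the Borel–Cantelli lemma proves the almost sure assertion. □

PROOF OF COROLLARY 2.2. (i) All the energies are functions of a fixed finite collection of pattern counts, each lying in $\{0,\dots,n\}$. Partition $S^\Lambda$ by their values. Then $w=0$ and $\log M=O(\log n)$, so Proposition 3.1 gives (2.5) for $\Theta$, even if it is unbounded.

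Consider the compact sphere of radius $\varepsilon$ about $\Phi^*$ in the given space. Identifiability implies $G(\Phi)\cap G(\Phi^*)=\varnothing$ on this sphere. By Lemma 3.2 for $y=x$ and the Lipschitz property, there is $h>0$ such that $H_\Lambda^x(\cdot,\Phi^*)\ge h$ on it for large $\Lambda$. Lemma 4.2 then gives $H_\Lambda(\cdot,\Phi^*)\ge h'$ on and outside the sphere. Now apply (2.5).

(ii) By Theorem 2.1 and Lemma 4.2, $H_\Lambda^x(\hat\Phi_\Lambda,\Phi^*)$ vanishes exponentially. Translate $A$ so that it contains $0$, and apply Lemma 4.3 with $B=A$. Every set in the sum in (4.2) has more than $k$ sites, so the sum is zero. □

## APPENDIX

We prove Proposition 2.1. The example uses the familiar fact that a sample contains only a small fraction of all words whose length is a large multiple of $\log n$; compare Marton and Shields [14]. An interaction with norm of order $\log n$ can reward exactly those words.

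Choose $c>0$ such that $R_\Lambda\ge c\log n$ infinitely often. Put
$$\beta=\min(1/10,c/4),\qquad a=\beta/4,\qquad h=\log\frac{\sqrt{\cosh a}}{\cosh(a/2)}>0.$$
Let $K\ge2$, and let $D\subset S^K$ have at most $(3/2)^K$ elements. Define $\Phi^{K,D}$ to have the one-site terms $ax_i$, together with a term $\beta1\{x(V)\in D\}$ for each segment $V$ of $K$ consecutive sites parallel to the first axis. Its norm is at most $a+K\beta$. Let $N(x)$ count the segments in $\Lambda$ that carry a word of $D$.

For $0\le t\le a$, let $\rho_t$ be the product measure with one-site $\mu$-density $e^{tx_i}/\cosh t$. Then
$$e^{K\beta}\rho_t(D)\le\big(\tfrac34e^{a+\beta}\big)^K\le1.$$
Divide the segments into $K$ classes according to the first coordinate of their initial site, modulo $K$. Each class consists of at most $n/K$ disjoint segments. Let $N_r$ be the contribution of class $r$ to $N$. Hölder's inequality and independence give
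$$1\le\mathbb E_{\rho_t}e^{\beta N}\le\prod_{r=1}^K\big(\mathbb E_{\rho_t}e^{K\beta N_r}\big)^{1/K}\le2^{n/K}.\tag{A.1}$$
With $t=a$, this yields
$$(\cosh a)^n\le Z_\Lambda(\Phi^{K,D})\le(\cosh a)^n2^{n/K}.\tag{A.2}$$
With $t=a/2$, it yields
$$\int\sqrt{f_\Lambda^{\Phi^{K,D}}}\,d\mu^\Lambda\le e^{-nh}\,\mathbb E_{\rho_{a/2}}e^{\beta N/2}\le e^{-nh}2^{n/K}.$$
Let $\Theta$ consist of $0$ and all $\Phi^{K,D}$ with $K\ge\max(2,2/h)$. Every nonzero $\Phi\in\Theta$ then has $H_\Lambda(\Phi,0)\ge h/2$ in every window.

Now take a large cube with $R_\Lambda\ge c\log n$, and any sample $x$. Let $K=\lceil3\log n\rceil$, and let $D$ be the set of words occurring on the segments of $x(\Lambda)$. Then $|D|\le n\le(3/2)^K$ and $\|\Phi^{K,D}\|\le4\beta\log n\le R_\Lambda$. Every segment counts toward $N(x)$, so $N(x)=n(1-o(1))$. By (A.2), uniformly in $x$,
$$\ell_\Lambda(\Phi^{K,D})\ge\beta-a-\log\cosh a-o(1)\ge\beta/2-o(1)>0=\ell_\Lambda(0).$$
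The set $\Theta\cap\{\|\Phi\|\le R_\Lambda\}$ is finite, so maximizers exist, and none of them is $0$. This proves the proposition with $\varepsilon=h/2$. □
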